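# The Oracle Complexity of Invex Minimization with a Known Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentiable function is invex with respect to a kernel $\tau$ if $f(u)-f(x)\ge\langle\nabla f(x),\tau(u,x)\rangle$. We study the number of oracle queries needed to minimize such a function to accuracy $\varepsilon$ when $\tau$ is known. The domain is the cube $[0,1]^n$, the function is $C^1$ and 1-Lipschitz in the maximum norm, and the kernel is continuous, vanishes on the diagonal and takes feasible directions as values. For large $n$ and small $\varepsilon$, the complexity of the worst kernel is shown to be $n\min\{n,1/\varepsilon\}$ up to powers of $\log(1/\varepsilon)$. For $\varepsilon\le n^{-2}$ it is $n^2\log(1/\varepsilon)$ up to absolute constants, which is $n$ times the complexity of convex minimization. The lower bounds hold for randomized algorithms that see the whole germ of the function at each query. The kernels attaining them depend on $n$ and $\varepsilon$.

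## 1. Introduction

Hanson [12] observed that the sufficiency of the Kuhn–Tucker conditions survives when the vector $u-x$ in the gradient inequality is replaced by an arbitrary kernel $\tau(u,x)$. Parida and Sen [15] made the same replacement in variational inequalities. Yao [18] included such kernels in a general existence theory, whose first application is the minimization of invex functions. The hope behind this work is that a kernel can do for nonconvex problems what linear structure does for convex ones.

Theorem 5.1.1 of [18] does not yet test this hope. It assumes that $\tau(x,x)=0$ and that $\langle\nabla f(x),\tau(u,x)\rangle$ is convex in $u$. But then
$$f(u)=\max_x\{f(x)+\langle\nabla f(x),\tau(u,x)\rangle\}$$
is itself convex. We drop the convexity assumption and ask a quantitative question. If the kernel is known, is an invex function as easy to minimize as a convex one?

The answer is no, and the loss can be measured. Minimizing a convex function on $[0,1]^n$ that is 1-Lipschitz in the maximum norm takes on the order of $n\log(1/\varepsilon)$ queries [14, 4]. Consider instead the worst continuous kernel that vanishes on the diagonal and takes feasible directions as values. For large $n$ and small $\varepsilon$ we obtain the following bounds, with absolute constants omitted.

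| Accuracy | Lower bound | Upper bound |
|---|---|---|
| $\varepsilon\ge 1/n$ | $n/(\varepsilon\log^2(1/\varepsilon))$ | $(n/\varepsilon)\log(1/\varepsilon)$ |
| $n^{-2}<\varepsilon<1/n$ | $n^2/\log^2 n$ | $n^2\log n$ |
| $\varepsilon\le n^{-2}$ | $n^2\log(1/\varepsilon)$ | $n^2\log(1/\varepsilon)$ |

Thus invexity costs a factor $\min\{n,1/\varepsilon\}$ up to logarithms, and a factor of order exactly $n$ at high accuracy. The lower bounds are the main contribution. Only queries are counted, and nothing is claimed about running time.

In Section 2 we collect the tools. In Section 3 we review earlier work, state the main theorem and prove the upper bounds. In Section 4 we construct the hard kernels. In Section 5 we give consequences for variational-like inequalities and for changes of variables.

## 2. Notations and Preliminaries

The maximum norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. Throughout, $K=[0,1]^n$ and $T_K(x)$ is the cone of feasible directions at $x$. This cone is polyhedral, and $T_K(x)\subset T_K(x')$ for all $x'\in K$ near $x$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

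**Lemma 2.1** *Let $Z$ be a point-to-set mapping on $K$ with compact graph and nonempty convex values $Z(x)\subset T_K(x)$. Then $0\in Z(x)$ for some $x\in K$.*

**Proof.** By the existence theorem for set-valued variational inequalities on a compact convex set (see [18, Corollary 3.1.3]), there are $x\in K$ and $y\in Z(x)$ with $\langle y,u-x\rangle\le0$ for all $u\in K$. Since $y\in T_K(x)$, this gives $|y|^2\le0$. □

For $\delta>0$ we use the *regularized maximum* (see [10, Chapter I])
$$M_\delta(t_1,\dots,t_N)=\mathbf E\max_i(t_i+\xi_i),$$
where the $\xi_i$ are independent with a fixed smooth even density supported in $(-\delta/2,\delta/2)$. It is smooth and convex, its gradient is a probability vector, and $\max t_i\le M_\delta\le\max t_i+\delta$. An argument with $t_i\le\max_l t_l-\delta$ is called *inactive*. Inactive arguments have zero partial derivative and may be deleted without changing the value. For a single argument, $M_\delta(t)=t$.

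Let $\mathbf H=\{P=(a,\eta):a\in\mathbf R^d,\ \eta>0\}$ be hyperbolic space, with metric $g=|dP|^2/\eta^2$. On $\mathbf H$, gradients, Hessians, Lipschitz constants, convexity and $\operatorname{dist}$ refer to $g$. We identify $z\in\mathbf R^d$ with $(z,0)$. We need the following standard facts (see [5] for background).

**(H1)** The maps $P\mapsto s(P-z)$, $s>0$, are isometries.

**(H2)** The sets $\{|P|\le s\}$ and $\{\eta\ge s\}$ are convex. So is $\{P':\zeta(\log_PP')<0\}$ for each covector $\zeta$ at $P$. The convex hull of a finite set is compact. The distance to a compact convex set is convex. Outside the set it is $C^1$, and its negative gradient is the unit vector pointing to the nearest point.

**(H3)** If $P'=(a',\eta')$, then $\log_PP'$ is a positive multiple of
$$\big(2\eta(a'-a),\ |a'-a|^2+\eta'^2-\eta^2\big).$$

**(H4)** A function $U=(e_0+\langle e_1,a\rangle+e_2|P|^2)/\eta$ is linear in the hyperboloid model. It satisfies
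$$\operatorname{Hess}U=Ug,\qquad |\nabla U|_g^2=U^2+|e_1|^2-4e_0e_2.$$
In particular, the Busemann function $B=\log(|P-z|^2/\eta)$ has $|\nabla B|_g=1$ and $\operatorname{Hess}B=g-dB\otimes dB$.

**(H5)** If the Euclidean first and second derivatives of a function at $P$ have norms $N_1$ and $N_2$, then its gradient and Hessian have norms at most $\eta N_1$ and $\eta^2N_2+3\eta N_1$.

**Lemma 2.2** *Let $L$ be smooth and convex on $\mathbf R^d$, with $|\nabla L|\le1/2$ and $L(0)\le1$. Let $0\le s\le1/8$ and $U=(L(a)-s|P|^2)/\eta$. Then $\operatorname{arsinh}U$ is 1-Lipschitz, and its Hessian is positive semidefinite wherever $U\ge0$.*

**Proof.** Fix $P$ and replace $L$ by its tangent affine minorant there. We obtain $\tilde U\le U$, with equality at $P$, and (H4) gives $|\nabla\tilde U|_g^2\le1+\tilde U^2$. Hence $\operatorname{arsinh}\tilde U$ has gradient of norm at most 1, and
$$\operatorname{Hess}\operatorname{arsinh}\tilde U=\tilde U(1+\tilde U^2)^{-3/2}\big[(1+\tilde U^2)g-d\tilde U\otimes d\tilde U\big]$$
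is positive semidefinite where $\tilde U\ge0$. Both claims at $P$ follow, because $\operatorname{arsinh}U-\operatorname{arsinh}\tilde U$ has a minimum at $P$. □

## 3. The Invex Minimization Problem

We first recall what is known. Without constraints, a single function is invex for some kernel exactly when all its stationary points are global minimizers [3]. The kernel carries further information when it is fixed in advance and shared by a class of functions. Barik, Sra and Honorio [1] gave first-order methods that use a known kernel. Their rates for global minimization require further assumptions, including a triangle-type inequality for $\tau$.

For particular geometries there are cutting-plane methods based on centerpoints. See Basu and Oertel [2] for convex problems and Rusciano [16] for Hadamard manifolds. Chen, Li and Yannakakis [6] and Haslebacher, Lill, Schnider and Weber [13] found centerpoints by Brouwer's theorem and used them to compute fixed points of contractions. The bounds in [13] and [16] are quadratic in the dimension, and whether they can be lowered in those geometries is asked in [13] and [9]. We show that for general kernels the quadratic dependence is necessary at high accuracy and unnecessary at low accuracy.

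### 3.1. Problem Formulation and the Main Theorem

**Definition 3.1.1** *A kernel $\tau:K\times K\to\mathbf R^n$ is admissible if it is continuous, $\tau(x,x)=0$, and $\tau(u,x)\in T_K(x)$ for all $u,x\in K$. The class $\mathcal F(\tau)$ consists of the $C^1$ functions on $K$ that are 1-Lipschitz in the maximum norm and satisfy*
$$f(u)-f(x)\ge\langle\nabla f(x),\tau(u,x)\rangle,\qquad\forall\,u,x\in K.\tag{1}$$

An algorithm knows $\tau$ and $\varepsilon$. It queries points of $K$ adaptively and must output $x$ with $f(x)\le\min_Kf+\varepsilon$. A *first-order* algorithm receives the value and gradient of $f$ at each query. A *local* algorithm receives the germ of $f$, and hence all derivatives that exist. A randomized algorithm must succeed with probability at least $1/2$ for every $f\in\mathcal F(\tau)$. We count the maximum number of queries.

**Theorem 3.1.2** *There are absolute constants $c,\varepsilon_0>0$ and $n_0$ such that the following hold.*

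(i) *For every $n\ge1$, $0<\varepsilon<1$ and admissible $\tau$, some deterministic first-order algorithm for $\mathcal F(\tau)$ uses at most*
$$1+n\min\{n+1,\,3/\varepsilon\}\log\lceil1/\varepsilon\rceil$$
*queries.*

(ii) *If $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$, there is an admissible $\tau$ for which every randomized local algorithm needs at least*
$$c\,n\min\{n,1/\varepsilon\}/\log^2(1/\varepsilon)$$
*queries.*

(iii) *If $n\ge n_0$ and $0<\varepsilon\le n^{-2}$, there is an admissible $\tau$ for which every randomized local algorithm needs at least $c\,n^2\log(1/\varepsilon)$ queries.*

**Remarks.**

(i) The condition $\tau(u,x)\in T_K(x)$ makes every Kuhn–Tucker point a global minimizer. It cannot be omitted from part (i). For example, let $\tau(u,x)=(-2\|u-x\|,0,\dots,0)$. Then (1) holds for $f=(x_1+\varphi(x_2,\dots,x_n))/2$ with any 1-Lipschitz $C^1$ function $\varphi$, and minimizing such functions takes exponentially many queries [14].

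(ii) No bound is imposed on second derivatives of $f$ or on the size of $\tau$.

### 3.2. The Upper Bounds

Part (i) of the next lemma adapts the centerpoint arguments cited above. Part (ii) uses a mean instead, and its conclusion does not involve the dimension.

**Lemma 3.2.1** *Let $\tau$ be admissible, let $R\subset K$ be finite and nonempty, and let $0<\varepsilon<1$.*

(i) *There is $x\in K$ such that, for every $f\in\mathcal F(\tau)$, at least $|R|/(n+1)$ points $u\in R$ satisfy $\langle\nabla f(x),\tau(u,x)\rangle\ge0$.*

(ii) *There is $x\in K$ such that, for every $f\in\mathcal F(\tau)$, at least $\varepsilon|R|/3$ points $u\in R$ satisfy $\langle\nabla f(x),\tau(u,x)\rangle\ge-\varepsilon/2$.*

**Proof.** (i) Call $R'\subset R$ large if $|R'|>n|R|/(n+1)$. Let $Z(x)$ be the intersection of the convex hulls of $\tau(R',x)$ over all large $R'$. Any $n+1$ large sets have a common element, so $Z(x)\ne\emptyset$ by Helly's theorem. Lemma 2.1 gives $x$ with $0\in Z(x)$. The set on which $\langle\nabla f(x),\tau(\cdot,x)\rangle<0$ therefore cannot be large.

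(ii) Lemma 2.1 gives $x$ with $\sum_{u\in R}\tau(u,x)=0$. The numbers $\langle\nabla f(x),\tau(u,x)\rangle$ then have mean zero, and by (1) they are at most 1. If a fraction $s$ of them is at least $-\varepsilon/2$, then $0\le s-(1-s)\varepsilon/2$. Hence $s\ge\varepsilon/3$. □

**Proof of Theorem 3.1.2 (i).** Start with the set $R$ of centers of a partition of $K$ into $\lceil1/\varepsilon\rceil^n$ equal cubes. Query the point given by the better part of Lemma 3.2.1, and delete all $u$ with $\langle\nabla f(x),\tau(u,x)\rangle\ge-\varepsilon/2$. Repeating this empties $R$ within the stated number of queries.

A point $u$ deleted at $x$ satisfies $f(x)\le f(u)+\varepsilon/2$. One of the original centers has $f(u)\le\min f+\varepsilon/2$. Hence the best queried point is an $\varepsilon$-minimizer. □

## 4. The Construction of Hard Kernels

The plan is to make the algorithm solve $D$ independent convex problems one after another. All of them use the same $2m$ variables. Each is hard but has few possible answers, so its answer can be recorded in a few further variables. We join the problems in hyperbolic space, and then map the cube into that space with a controlled Lipschitz constant.

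Hyperbolic space was used for oracle lower bounds by Hamilton and Moitra [11] and by Criscitiello and Boumal [8, 9]. Tight dimension-independent bounds there were obtained recently in [7, 17]. We borrow from [8] the idea of hiding information by small perturbations of a strongly convex function, and from [9] the use of distances to hyperplanes in place of affine functions. Those papers measure Lipschitz constants in the hyperbolic metric. A lower bound on the cube needs in addition the small answer sets of Section 4.1 and the map of Section 4.3.

**Theorem 4.1** *There is an absolute constant $c_0>0$ with the following property. Let $m\ge400$ and $k\ge1$ be integers, and let $D\ge2$ be an even integer. Put $p=1+\lceil(\log_2m)/k\rceil$, and suppose that*
$$n\ge pD+2m+1,\qquad 0<\varepsilon\le c_0\,160^{-k}/(mp).$$
*Then there is an admissible kernel for which every randomized local algorithm needs at least $Dmk/3200-1$ queries.*

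### 4.1. A Hard Convex Problem with Few Answers

The next lemma combines $m$ bisection problems. Its query count follows the string-guessing idea of [4].

**Lemma 4.1.1** *Let $\mu=40^{-k-1}/(5600m)$. There are a set $V\subset\mathbf R^{2m}$ of $m2^k$ points of Euclidean norm at most $1/50$ and a random pair $(L,v)$ such that*

(i) *$v\in V$, the function $L:\mathbf R^{2m}\to\mathbf R$ is smooth and convex, $|\nabla L|\le1/2$, and $L(v)\le\mu$,*

(ii) *a local algorithm making at most $mk/400$ queries to $L$ queries a point with $L\le6\mu$ with probability at most $1/5$.*

**Proof.** It suffices to prove this with $|v|\le2$, $|\nabla L|\le1$ and $\mu=40^{-k-1}/(28m)$. One then replaces $v$ by $v/100$ and $L(b)$ by $L(100b)/200$.

*The construction.* For a word $\sigma$ in the letters $\pm1$, put $c_\sigma=2\sum_r\sigma_r5^{-r}$. For a word $\sigma s$ of length $l\le k$ with last letter $s$, define on $\mathbf R^2$
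$$\ell_{\sigma s}(\alpha,\beta)=8^{-l}\big(5^{-l}\alpha-s(\beta-c_\sigma\alpha)\big),\qquad 
N_\sigma=\max_s\ell_{\sigma s}=8^{-l}\big(5^{-l}\alpha+|\beta-c_\sigma\alpha|\big).$$
Also put $\ell_*(\alpha,\beta)=40^{-k-1}\alpha$. If $\sigma'$ begins with $\sigma s$, then $s(c_{\sigma'}-c_\sigma)\ge\frac32 5^{-l}$, so $\ell_{\sigma s}(1,c_{\sigma'})\le0$.

Since $|c_{\sigma s}-c_\sigma|=2\cdot5^{-l}$, we have $N_{\sigma s}\le\frac38N_\sigma$ when $\alpha\ge0$, and $N_{\sigma s}\le(N_\sigma+|\alpha|)/8$ when $\alpha<0$. Note also that $\max\{N_\sigma,-\alpha\}\ge0$. It follows that, if $\sigma$ has length less than $k$ and $\sigma'$ extends $\sigma$ by at least two letters, then
$$\ell_{\sigma'}\le\tfrac38\max\{N_\sigma,-\alpha\},\qquad \ell_*\le\tfrac38\max\{N_\sigma,-\alpha\}.\tag{2}$$

Write $b\in\mathbf R^{2m}$ as $m$ blocks $(\alpha_i,\beta_i)$. The *cuts* are the functions $\ell_\sigma$ and $\ell_*$ of each block, together with the *initial cuts*
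$$-\alpha_1,\ \dots,\ -\alpha_m,\ \Big(1-\sum_i\alpha_i\Big)\Big/m.$$
Fix an order on the cuts for breaking ties. Choose independently and uniformly a word $\sigma^i$ of length $k$ for each block, an index $i^*$, and a weight in $[1/2,1]$ for each cut. The following cuts are *present*:

- the initial cuts,
- $\ell_\sigma$ of block $i$, for each nonempty prefix $\sigma$ of $\sigma^i$,
- $\ell_*$ of each block $i\ne i^*$.

Let $L^0$ be the maximum of the weighted present cuts, and let $L$ be their regularized maximum with a small $\delta\le\mu$. Let $v$ equal $(1,c_{\sigma^{i^*}})$ in block $i^*$ and zero elsewhere. Then $L^0(v)\le0$, and (i) follows.

*An auxiliary oracle.* Consider the oracle that returns the first weighted present cut attaining $L^0(b)$. We answer its queries by disclosing all weights at the start and the other choices gradually. A block whose known prefix $\sigma$ has length less than $k$ has the two *pending* cuts $\ell_{\sigma s}$. A block whose word is known, but which has not been tested for being $i^*$, has the pending cut $\ell_*$.

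Given $b$, take the first pending cut of largest weighted value. If it is $\ell_{\sigma s}$, disclose the next letter of its block; stop if that letter is $s$, and otherwise repeat. If it is $\ell_*$, test its block; stop if the block is not $i^*$, and otherwise declare $i^*$ *exposed*.

At a stop the selected cut is present. Let $Z$ be the largest weighted value at $b$ of a cut known to be present. Then $Z$ bounds the weighted values of the initial cuts and of the cuts pending at the last step. Either $\sum\alpha_i\le1/2$, or some $\alpha_i\ge1/(2m)$. In the second case block $i$ has a pending or known cut of value at least $40^{-k-1}\alpha_i$. In both cases
$$Z\ge40^{-k-1}/(4m)=7\mu.$$
By (2), present cuts that were neither known nor pending have weighted value at most $3Z/4$. Thus the oracle's answer is determined, and $L^0(b)\ge7\mu$.

Each disclosed letter causes a stop with conditional probability $1/2$. Hence $T\le mk/400$ queries disclose at most $2T$ letters in expectation, and at least $mk/10$ letters with probability at most $1/20$. With fewer letters, fewer than $m/10$ blocks are tested. The order of the tests, as long as they fail, does not depend on $i^*$. So $i^*$ is among the first $\lfloor m/10\rfloor$ tested blocks with probability at most $1/10$. Consequently all queries have $L^0\ge7\mu$, except with probability $3/20$.

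*The local oracle.* Simulate a local algorithm with the auxiliary oracle, answering with the germ of the regularized maximum of the cuts returned so far. This answer is correct unless a present cut that has not been returned has weighted value at least $L^0(b)-\delta$.

Fix a cut $\ell$ and condition on everything except its weight $w$. The simulation with $\ell$ removed gives queries $b_t$ and maxima $Z_t$ that do not depend on $w$. It agrees with the actual simulation until $\ell$ is returned. An error caused by $\ell$ at a step with $Z_t\ge7\mu$ requires
$$Z_t-\delta\le w\,\ell(b_t)\le Z_t.$$
This forces $\ell(b_t)\ge6\mu$, so it has probability at most $\delta/(3\mu)$. Choose $\delta$ so that the sum over all cuts and steps is at most $1/20$. Since $L\ge L^0$, (ii) follows. □

### 4.2. Joining the Problems in Hyperbolic Space

Put $q=2^k$ and $W=q\sqrt p$. Since $q^p\ge m2^k$, we may fix an injection $t:V\to\{0,\dots,q-1\}^p$. Then $|(t(v),v)|\le W$. From now on $d=p+2m$, and we write $a=(\theta,b)\in\mathbf R^p\times\mathbf R^{2m}$.

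Let $1/\lambda$ be an integer, sufficiently large in terms of $m,k,D$. Its size will cancel from the final estimate. Set
$$A=\lambda^{-1/3},\qquad\Lambda=8D\log(1/\lambda),\qquad\kappa=32W/\mu,\qquad
\Omega=\{|P|\le\lambda^{-2},\ \eta\ge\lambda^{D+1}\}.$$
The set $\Omega$ is compact and convex.

An *instance* consists of independent copies $(L_j,v_j)$, $0\le j<D$, of the pair in Lemma 4.1.1. We call them its *levels*. For $0\le j\le D$ define
$$z_j=\sum_{l<j}\lambda^l(t(v_l),v_l),\qquad(\theta_j,b_j,\eta_j)=\lambda^{-j}(P-z_j),\qquad r_j=\lambda^{-j}|P-z_j|.$$
The *target* of the instance is $(z_D,\lambda^D)$. There are finitely many possible targets.

We have $r_l\le\lambda r_{l+1}+W$ and $|b_l-v_l|\le\lambda r_{l+1}$. By downward induction,
$$r_j\le\lambda^{-3/4}\quad\Longrightarrow\quad r_l<A\ \text{ and }\ L_l(b_l)\le2\mu\ \text{ for all }l<j.\tag{3}$$

**Lemma 4.2.1** *To each instance one can assign a smooth function $h$ on $\mathbf H$ such that*

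(i) *$h$ is convex and $3\kappa$-Lipschitz on $\Omega$,*

(ii) *if $P\in\Omega$ and $L_j(b_j)>6\mu$, then the germ of $h$ at $P$ is determined by the levels $l<j$ and the germ of $L_j$ at $b_j$,*

(iii) *if in addition $j<D/2$, then $h(P)$ exceeds the value of $h$ at the target by more than $\Lambda/40$.*

**Proof.** *Step 1: a function that decreases toward the target.* Fix a smooth $\chi:\mathbf R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Put $\chi_l=\chi(r_l/A)$ and
$$B_l=\log\frac{|P-z_l|^2}{\eta},\qquad
\bar B_j=B_0+\sum_{l<j}\chi_l(B_{l+1}-B_l),\qquad G_j=\Lambda e^{\bar B_j/\Lambda},\qquad G=G_D.$$
By (3), near any point either $\bar B_j$ is one of the $B_l$, or
$$\bar B_j=B_l+\chi_l(B_{l+1}-B_l)$$
for an index $l$ with $A\le r_l\le2A$ at that point. On $\Omega$ we have $|B_l|\le(D+6)\log(1/\lambda)\le\Lambda/2$. Hence $1/2\le e^{\bar B_j/\Lambda}\le2$ there.

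After an isometry from (H1), the term $\chi_l(B_{l+1}-B_l)$ becomes
$$\chi(|P|)\log\big(|P-w|^2/|P|^2\big),\qquad1\le|P|\le2,\quad|w|\le W/A.$$
By (H5), its gradient and Hessian have norm at most $CW/A$. For a unit vector $X$, with $s=dB_l(X)^2\le1$, (H4) gives
$$e^{-\bar B_j/\Lambda}\operatorname{Hess}G_j(X,X)\ge1-s+\frac s\Lambda-\frac{CW}A\ge\frac1\Lambda-\frac{CW}A>0$$
for small $\lambda$. Thus each $G_j$ is convex and 4-Lipschitz on $\Omega$. It depends only on the levels $l<j$.

If $r_j>2A$, then $G=G_j$ near $P$. If $r_j\le2A$, then $\bar B_j=B_j$, and $\bar B_D$ is a convex combination of the $B_l$ with $l\ge j$. For these $l$ we have $|z_l-z_j|\le2W\lambda^j$, and both $|P-z_l|$ and $|P-z_j|$ are at least $\eta$. So
$$|B_l-B_j|\le2\log(1+2W/\eta_j)\le(4W/\mu)\log(1+\mu/\eta_j).$$
With $E_j=\operatorname{arsinh}(\mu/\eta_j)$, we conclude that
$$|G-G_j|\le\kappa E_j/4\quad\text{on }\Omega.\tag{4}$$

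*Step 2: hiding the later levels.* For $j<D$ put
$$U_j=\frac{L_j(b_j)-2\mu-\mu r_j^2/(9A^2)}{\eta_j},\qquad U_j'=U_j-\frac\mu{\eta_j},$$
$$I_j=G+\kappa\operatorname{arsinh}U_j,\qquad J_j=G_j+2\kappa\operatorname{arsinh}U_j'.$$
Choose $0<\delta\le1$ with $8\delta<\kappa E_j$ on $\Omega$ for all $j$. This choice does not depend on the instance. Define
$$h=M_\delta(G+\delta,\ I_0,J_0,\ \dots,\ I_{D-1},J_{D-1}).$$

For $x>0$, the oddness of $\operatorname{arsinh}$ and its concavity on $[0,\infty)$ give
$$2\operatorname{arsinh}y-\operatorname{arsinh}(x+y)\ 
\begin{cases}\le-\operatorname{arsinh}x&\text{if }y\le0,\\ \ge\frac12\operatorname{arsinh}x&\text{if }y\ge2x.\end{cases}$$
Apply this with $x=\mu/\eta_j$ and $y=U_j'$, and use (4). On $\Omega$ we obtain
$$U_j'\le0\ \Longrightarrow\ J_j<I_j-\delta,\qquad\qquad U_j'\ge2\mu/\eta_j\ \Longrightarrow\ J_j>I_j+2\delta.\tag{5}$$
Thus $J_j$ is inactive where $U_j'\le0$. Also $I_j$ is inactive where $U_j\le0$, because there $I_j\le G$.

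By Lemma 2.2, every argument that is not inactive at a point has positive semidefinite Hessian there. All arguments are $3\kappa$-Lipschitz. The chain rule now proves (i).

*Step 3: the information in a query.* If $U_l\ge0$, then $\mu r_l^2/(9A^2)\le r_l+1$, so $r_l<\lambda^{-3/4}$. Suppose $L_j(b_j)>6\mu$. By (3), $r_l>\lambda^{-3/4}$ for all $l>j$. Hence the arguments from levels $l>j$ are inactive near $P$.

If $r_j>2A$, then $G=G_j$ near $P$, and (ii) follows.

If $r_j\le2A$, then (3) gives $U_l<0$ for all $l<j$. Moreover $U_j'>2\mu/\eta_j$. By (5), $h=J_j$ near $P$, and (ii) follows again.

*Step 4: the gap.* Still assuming $L_j(b_j)>6\mu$, suppose $j<D/2$. Let $l\le j+1$ be the least index with $r_l>A$. Then $\bar B_D(P)$ is a convex combination of $B_l(P)$ and $B_{l+1}(P)$. Both $|P-z_l|$ and $|P-z_{l+1}|$ are at least $(A-W)\lambda^l\ge\lambda^l$, and $B_i\ge\log|P-z_i|$. Therefore
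$$\bar B_D(P)\ge-(D/2)\log(1/\lambda)=-\Lambda/16.$$
At the target $r_D=1$, so (3) gives $\bar B_D=-\Lambda/8$ and $h=G+\delta$. Since $h\ge G$ everywhere, the gap is at least $\Lambda/32-\delta>\Lambda/40$. □

### 4.3. Mapping the Cube into Hyperbolic Space

We now need a map from $K$ that reaches every target, has Lipschitz constant proportional to $\Lambda$, and creates no obstacle to moving toward a target. For a $C^1$ map $\rho:K\to\mathbf H$, call a nonzero covector $\zeta$ at $\rho(x)$ an *obstruction at $x$* if
$$\zeta(d\rho(x)v)\le0,\qquad\forall\,v\in T_K(x).$$

**Lemma 4.3.1** *There is a $C^1$ map $\rho:K\to\Omega$, independent of the instance, such that*

(i) *every possible target lies in $\rho(K)$,*

(ii) *$\operatorname{dist}(\rho(x),\rho(x'))\le CW\Lambda\|x-x'\|$,*

(iii) *$\zeta(\log_{\rho(x)}P')<0$ for every obstruction $\zeta$ at $x$ and every possible target $P'$.*

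**Proof.** *Step 1: a graph through the targets.* Let $\varphi$ be smooth on $\mathbf R^p$, equal to 1 for $|\theta|\le1/8$ and to 0 for $|\theta|\ge1/3$, with $|\nabla\varphi|\le5$. Define
$$\Gamma(\theta)=\sum_{j<D}\ \sum_{v_0,\dots,v_j\in V}\lambda^j\,\varphi\Big(\lambda^{-j}\Big(\theta-\sum_{l\le j}\lambda^lt(v_l)\Big)\Big)v_j.$$
Two sequences differing only in their last entry give disjoint supports. The support for a sequence lies in the region where the bump for each shorter prefix equals 1. Hence at most one term has nonzero derivative at any point, and $\Gamma$ is $1/10$-Lipschitz. Also, every target $(\theta',b',\lambda^D)$ satisfies $b'=\Gamma(\theta')$.

*Step 2: the map.* Put $\delta_0=\lambda^{D+1}$, and let $[s]$ denote the distance from $s$ to the nearest integer. Choose a 1-periodic $C^1$ function $S$ with $|S'|\le1$ such that
$$\tfrac12\max\{[s],\delta_0\}\le S(s)\le\max\{[s],\delta_0\},\qquad S(s)=[s]\ \text{ if }\ \delta_0\le[s]\le\tfrac14.$$
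Choose slopes
$$1/(48\sqrt p)=\nu_0>\nu_1>\dots>\nu_{D-1}\ge\nu_0/2.$$
Their strict decrease is what will exclude harmful obstructions.

Let $Y=\{y\in\mathbf R^{2m}:|y|^2+\|y\|^2\le1/4\}$. This convex set lies between the Euclidean balls of radii $1/3$ and $1/2$. For
$$t_j=(t_{j1},\dots,t_{jp})\in[-1,q]^p\quad(0\le j<D),\qquad\eta_*\in[\delta_0,1/\lambda],\qquad y\in Y,$$
define the point $\rho=(\theta,b,\eta)$ by
$$\theta=\sum_j\lambda^jt_j,\qquad\eta=\eta_*+\sum_{j,i}\lambda^j\nu_jS(t_{ji}),\qquad b=\Gamma(\theta)+\eta y.\tag{6}$$

We obtain these variables from separate coordinates of $K$ by diffeomorphisms, and ignore any remaining coordinates.

- For $t_{ji}$, use the coordinate $Q^{-1}\int_{-1}^{t_{ji}}ds/S(s)$, where $Q=\int_{-1}^qds/S(s)\le Cq\Lambda$.
- Let $\log\eta_*$ be an affine function of one coordinate.
- Put $y=y'/(2\sqrt{1+|y'|^2})$, where $y'\in[-1,1]^{2m}$ is an affine function of $2m$ coordinates. The image is exactly $Y$.

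For small $\lambda$ we have $\rho(K)\subset\Omega$. To reach a target, take $t_j=t(v_j)$ and $y=0$, and adjust $\eta_*$. This proves (i).

Along a vector of maximum norm at most 1 we have $|dt_{ji}|\le QS(t_{ji})$. Hence
$$|d\theta|\le2Q\eta/\nu_0,\qquad|d\eta|\le Cq\Lambda\eta,\qquad|db|\le|d\theta|+|d\eta|+C\sqrt m\,\eta.$$
Since $\sqrt m\le\Lambda$ for small $\lambda$, this proves (ii).

*Step 3: the form of an obstruction.* Use $(\theta,\eta,y)$, with $y=(b-\Gamma(\theta))/\eta$, as coordinates on $\mathbf H$. Write an obstruction as $\zeta=\zeta_1+\zeta_2$, where
$$\zeta_1=\langle\xi,d\theta\rangle+\omega\,d\eta,\qquad\zeta_2=\langle\gamma,dy\rangle.$$
With $N$ denoting the outward normal cone, the definition of an obstruction says that
$$\gamma\in N_Y(y),\qquad\omega\in N_{[\delta_0,1/\lambda]}(\eta_*),\qquad\xi_i+\omega\nu_jS'(t_{ji})\in N_{[-1,q]}(t_{ji}).\tag{7}$$

Fix a target $(\theta',b',\lambda^D)$, with $\theta'=\sum\lambda^jt_j'$. Put
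$$\Delta\theta=\theta'-\theta,\qquad\Delta b=b'-b,\qquad E=(|\Delta\theta|^2+|\Delta b|^2+\lambda^{2D})^{1/2}.$$
By (H3), the direction to the target in the coordinates $(\theta,b,\eta)$ is
$$X=(2\eta\Delta\theta,\ 2\eta\Delta b,\ E^2-\eta^2).$$
It suffices to show that each of $\zeta_1,\zeta_2$ that is nonzero is negative on $X$.

Suppose $\gamma\ne0$. Then $\langle\gamma,y\rangle\ge|\gamma|/3$. Using $\Delta b=\Gamma(\theta')-\Gamma(\theta)-\eta y$, we find
$$\begin{aligned}\eta\,\zeta_2(X)&=2\eta\langle\gamma,\Gamma(\theta')-\Gamma(\theta)-\Gamma'(\theta)\Delta\theta\rangle-\langle\gamma,y\rangle(E^2+\eta^2)\\&\le|\gamma|\big(\tfrac25\eta E-\tfrac13(E^2+\eta^2)\big)<0.\end{aligned}$$

Now suppose $\zeta_1\ne0$. We have
$$\zeta_1(X)=2\eta\langle\xi,\Delta\theta\rangle+\omega(E^2-\eta^2).$$
If $|\xi_i|>|\omega|\nu_0$, then (7) places every $t_{ji}$ at the endpoint on the side of the sign of $\xi_i$. In that case $\xi_i\Delta\theta_i<0$. This settles the case $\omega=0$, and in general it gives
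$$\langle\xi,\Delta\theta\rangle\le|\omega|\nu_0\sqrt p\,|\Delta\theta|\le|\omega|\,|\Delta\theta|.\tag{8}$$

If $\omega>0$, then $\eta\ge\eta_*=1/\lambda$. Here $|\Delta\theta|$ is bounded independently of $\lambda$, and $|\Delta b|\le\eta/2+|\Delta\theta|/10$. So (8) gives $\zeta_1(X)<0$ for small $\lambda$.

*Step 4: the case $\omega<0$.* Normalize so that $\omega=-1$. Then $\eta_*=\delta_0$. We claim that, for every $i$,
$$\sum_j\lambda^jS(t_{ji})\le8|\Delta\theta_i|+18\delta_0.\tag{9}$$
If $[t_{ji}]\le\delta_0$ for all $j$, the sum is at most $2\delta_0$. Otherwise let $j$ be the first index with $[t_{ji}]>\delta_0$, and put
$$T=\sum_{l>j}\lambda^{l-j}(t_{li}-t_{li}').$$
For small $\lambda$ we have $|T|\le1/8$. Since $1/\lambda$ and the $t'_{li}$ are integers,
$$|\Delta\theta_i|\ge\lambda^j[t_{ji}+T]-2\delta_0.\tag{10}$$
There are two possibilities.

(a) $[t_{ji}]\ge1/4$. Then $[t_{ji}+T]\ge1/8$, while the sum in (9) is at most $\lambda^j+2\delta_0$. So (10) gives (9).

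(b) $\delta_0<[t_{ji}]<1/4$. Let $s=S'(t_{ji})=\pm1$, so that $t_{ji}$ is an integer plus $s[t_{ji}]$. As $t_{ji}$ is not an endpoint, (7) gives $\xi_i=s\nu_j$. For $l>j$ we then have
$$s\big(\xi_i-\nu_lS'(t_{li})\big)\ge\nu_j-\nu_l>0.$$
Hence $t_{li}$ is the endpoint on the side of $s$. It follows that $S(t_{li})\le\delta_0$ and $0\le sT\le1/8$. Thus $[t_{ji}+T]\ge[t_{ji}]$, and the sum in (9) is at most $\lambda^j[t_{ji}]+2\delta_0$. Again (10) gives (9).

By (6) and (9),
$$\eta\le8\nu_0\sqrt p\,|\Delta\theta|+(1+p)\delta_0\le E/6+(1+p)\lambda E\le E/3.$$
Therefore $\zeta_1(X)\le2\eta E-E^2+\eta^2<0$. This proves (iii). □

### 4.4. The Kernel and the Lower Bounds

**Lemma 4.4.1** *There are an admissible kernel $\tau$ and a convex $4\kappa$-Lipschitz $C^1$ function $\Pi\ge0$ on $\mathbf H$, vanishing at all possible targets, with the following property. For every smooth $h$ that is convex and $3\kappa$-Lipschitz on $\Omega$, the function $f=(h+\Pi)\circ\rho$ satisfies (1).*

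**Proof.** Let $\mathcal C$ be the convex hull of the possible targets. Let $\Sigma$ be the set of points of $K$ that have an obstruction. It is compact, since a limit of unit obstructions is an obstruction. By (H2), the inequality in Lemma 4.3.1 (iii) holds for all $P'\in\mathcal C$. In particular $\rho(\Sigma)$ misses $\mathcal C$. Choose $s_0>0$ with $\operatorname{dist}(\rho(x),\mathcal C)\ge s_0$ on $\Sigma$.

Let $\psi$ be a smooth convex nondecreasing function that vanishes on $(-\infty,s_0/3]$ and has slope $4\kappa$ on $[2s_0/3,\infty)$. Put $\Pi=\psi(\operatorname{dist}(\cdot,\mathcal C))$. All the functions $f$ in question have the common Lipschitz bound
$$L_*=C\kappa W\Lambda.\tag{11}$$
For each $x_0\in K$ we construct a kernel that is valid for all these $f$, all $u\in K$ and all $x$ near $x_0$.

Suppose first that $x_0\notin\Sigma$. By separation, $d\rho(x_0)T_K(x_0)$ is the whole tangent space. Choose vectors $w_i\in T_K(x_0)$ whose images are the vertices of a simplex with 0 in its interior. For $x$ near $x_0$ they remain feasible, and their images retain this property. There is then a unique representation
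$$\log_{\rho(x)}\rho(u)=\sum_is_i(u,x)\,d\rho(x)w_i,\qquad\min_is_i(u,x)=0.$$
The $s_i$ are continuous and vanish when $u=x$. Take $\tau(u,x)=\sum_is_i(u,x)w_i$. Inequality (1) is then the gradient inequality for the convex function $h+\Pi$ on $\Omega$.

Suppose next that $x_0\in\Sigma$. Let $X$ be the unit vector at $\rho(x_0)$ pointing to the nearest point of $\mathcal C$. Every obstruction is negative on $X$. The cone $d\rho(x_0)T_K(x_0)$ is closed and convex, so $X=d\rho(x_0)w$ for some $w\in T_K(x_0)$. For every $f$,
$$\langle\nabla f(x),w\rangle\le3\kappa\,|d\rho(x)w|_g+d\Pi(d\rho(x)w).$$
The right side does not depend on $h$, is continuous in $x$, and equals $-\kappa$ at $x_0$. Hence it is at most $-\kappa/2$ near $x_0$. Take $\tau(u,x)=(2L_*/\kappa)\|u-x\|\,w$. Inequality (1) follows from the Lipschitz bound (11).

Inequality (1) and the conditions $\tau(u,x)\in T_K(x)$ and $\tau(x,x)=0$ are preserved under convex combinations. A finite partition of unity in $x$ therefore gives an admissible kernel on $K\times K$. □

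**Proof of Theorem 4.1.** Take $\tau$ and $\Pi$ from Lemma 4.4.1. For a random instance let $f=(h+\Pi)\circ\rho/L_*$, with $h$ from Lemma 4.2.1. Then $f\in\mathcal F(\tau)$. After this normalization the gap in Lemma 4.2.1 (iii) is
$$\frac{\Lambda}{40L_*}\ge\frac{c\mu}{W^2}\ge\frac{c_0\,160^{-k}}{mp}\ge\varepsilon.\tag{12}$$

Consider a local algorithm, fix its random choices, and count its output as one more query. We simulate it while keeping a current level $j$, initially 0. The levels $l<j$ are *open*, that is, completely disclosed.

Given a query $x$, put $P=\rho(x)$ and query $L_j$ at $b_j$. If $L_j(b_j)>6\mu$, then Lemma 4.2.1 (ii) determines the answer, and we say that the query *ends at level $j$*. Otherwise open level $j$, increase $j$ by one and repeat. If $j$ reaches $D$, the whole instance is known.

The target lies in $\rho(K)$, and the nonnegative function $\Pi$ vanishes there. So by Lemma 4.2.1 (iii) and (12), a query ending at a level $j<D/2$ is not an $\varepsilon$-minimizer. A successful run must therefore open the first $D/2$ levels.

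Let $T_0=\lfloor mk/400\rfloor\ge mk/800$. Call a level *fast* if it is opened within its first $T_0$ queries. Conditionally on the earlier levels, the queries to $L_j$ are those of a local algorithm for the independent pair $(L_j,v_j)$. By Lemma 4.1.1, each level is fast with probability at most $1/5$.

At least $T_0$ queries end at each opened level that is not fast. Hence success with fewer than $DT_0/4$ queries requires that more than $D/4$ of the first $D/2$ levels be fast. By Markov's inequality this has probability at most $2/5$. Averaging over the algorithm's random choices, we find an instance on which its success probability is less than $1/2$. Since $DT_0/4\ge Dmk/3200$, the theorem follows. □

**Proof of Theorem 3.1.2 (ii) and (iii).** In both cases we take $m\le n/8$ and $D=2\lfloor n/(4p)\rfloor$. For large $n$ we have $p\le2+\log_2n\le n/4$. Thus $D\ge n/(4p)$ and $pD+2m+1\le n$.

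For (ii), take $k=1$ and
$$m=\Big\lfloor\min\Big\{\frac n8,\ \frac{c_1}{\varepsilon\log(1/\varepsilon)}\Big\}\Big\rfloor.$$
Then $p\le C\log(1/\varepsilon)$, so $160\,mp\,\varepsilon\le c_0$ if the absolute constant $c_1$ is small. Also $m\ge400$ if $n_0$ is large and $\varepsilon_0$ is small. Theorem 4.1 gives the lower bound
$$c\,nm/p\ge c\,n\min\{n,1/\varepsilon\}/\log^2(1/\varepsilon).$$

For (iii), take $m=\lfloor n/8\rfloor$ and $k=\lfloor\frac14\log_{160}(1/\varepsilon)\rfloor$. For large $n$ we have $k\ge c\log n$, so $p\le C$. Since $m\le\varepsilon^{-1/2}$,
$$160^kmp\,\varepsilon\le C\varepsilon^{1/4}\le Cn^{-1/2}\le c_0.$$
Theorem 4.1 gives the lower bound $c\,n^2\log(1/\varepsilon)$. □

## 5. Applications

### 5.1. Variational-Like Inequalities

Following [15, 18], a mapping $F$ is called *$\tau$-monotone* if
$$\langle F(x),\tau(u,x)\rangle+\langle F(u),\tau(x,u)\rangle\le0,\qquad\forall\,u,x\in K.$$

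**Corollary 5.1.1** *Under the respective hypotheses of Theorem 3.1.2 (ii) and (iii), the same kernels and lower bounds apply to the following problem. Given local oracle access to a continuous $\tau$-monotone mapping $F$ with $\sum_i|F_i(x)|\le1$ on $K$, find $x\in K$ such that*
$$\langle F(x),\tau(u,x)\rangle\ge-\varepsilon,\qquad\forall\,u\in K.$$

**Proof.** Let $f\in\mathcal F(\tau)$ and $F=\nabla f$. The Lipschitz condition gives the bound on $F$, and adding two copies of (1) gives $\tau$-monotonicity. The germ of $f$ determines that of $F$. By (1), every solution of the displayed inequality is an $\varepsilon$-minimizer of $f$. □

### 5.2. Changes of Variables

A standard way to produce functions with a common kernel is to write convex functions in other coordinates. The hard classes do not arise in this way, even if nonsmooth coordinates are allowed.

**Corollary 5.2.1** *Let $n$ be sufficiently large, and let $\tau$ be a kernel from Theorem 3.1.2 (iii). There is no homeomorphism $\phi$ of $K$ onto a convex subset of $\mathbf R^n$ such that $f\circ\phi^{-1}$ is convex for every $f\in\mathcal F(\tau)$.*

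**Proof.** Suppose $\phi$ exists. The functions $f\circ\phi^{-1}$ have oscillation at most 1 on the convex body $\phi(K)$. The germ of $f$ supplies their values and subgradients at interior points. The center-of-gravity method [14] then finds an $\varepsilon$-minimizer with at most $Cn\log(1/\varepsilon)$ queries. For large $n$ this contradicts Theorem 3.1.2 (iii). □

**Remark.** Two questions remain open here. For $\varepsilon>n^{-2}$ the bounds of Theorem 3.1.2 differ by a factor of order $\log^3(1/\varepsilon)$. We also do not know whether one admissible kernel can attain the order $n^2\log(1/\varepsilon)$ for all sufficiently small $\varepsilon$ simultaneously.
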